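# A Monotone Line Search that Overcomes the Maratos Effect in Convex-Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton step can increase a nonsmooth convex-composite objective arbitrarily close to a solution. The established remedies for this Maratos effect correct the step, change the merit function, or give up descent. We prove that none of these is necessary. A deterministic step-size rule, which searches along the uncorrected direction and strictly decreases the objective, turns superlinear directions into multi-step superlinearly convergent iterates, for arbitrary convex outer functions. If the multiplier is unique and strictly complementary, the convergence is Q-superlinear, and eventually one function evaluation per iteration suffices. For piecewise linear-quadratic problems we obtain a globally convergent Newton method of order two, for which strong regularity can replace strict complementarity.

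## 1. Introduction

We study the choice of step size in descent methods for the problem

$$\min_{x\in\mathbb R^n}\ f(x):=h(c(x))+g(x).\tag{$\mathcal P$}$$

Here $h:\mathbb R^m\to\mathbb R$ is convex, $g$ is a closed proper convex function, and $c:\mathbb R^n\to\mathbb R^m$ is $\mathcal C^2$. The iterates are $x^{k+1}=x^k+t_kd^k$, with directions obtained from subproblems

$$\min_{d\in\mathbb R^n}\ \Delta f(x^k;d)+\tfrac12d^\top H_kd,\tag{$\mathcal P_k$}$$

where $H_k$ is symmetric and $\Delta f(x;d):=h(c(x)+\nabla c(x)d)+g(x+d)-f(x)$.

Building on [4], Burke and Engle [5] studied the global convergence of backtracking, weak Wolfe, and trust-region methods for $\mathcal P$. In [6] they proved local quadratic convergence of Newton's method with unit steps for piecewise linear-quadratic (PLQ) outer functions, and Sarabi [19] later weakened the hypotheses. The global and local theories do not combine. Even if

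$$\|x^k+d^k-\bar x\|=o(\|x^k-\bar x\|)\tag{1.1}$$

at a solution $\bar x$, one can have $f(x^k+d^k)>f(x^k)$ for all $k$. This is the Maratos effect [11]. Yuan [20] showed that it can reduce trust-region methods to linear convergence. Section 7 exhibits linear convergence for both line searches of [5] and for exact line search.

There are three established remedies [13, Chapter 15].

- The step is bent by a second-order correction [8, 12, 21].
- The merit function is replaced by another one [2, 15].
- The merit function is allowed to increase [7, 14].

In more recent work, Berahas, Bollapragada, and Shi [1] modify the acceptance test using second derivatives. Lee and Wright [10] retain descent for the sum of a smooth and a nonsmooth convex function by adding a proximal-gradient step.

We show that it is enough to choose $t_k$ differently. Our rule strictly decreases $f$, evaluates $f$ only on the segment $[x^k,x^k+d^k]$, and uses no problem constants. Suppose that the $H_k$ are bounded and uniformly positive definite and that the initial level set is bounded. Then all cluster points are stationary. If $x^k\to\bar x$ and (1.1) holds, we prove the following.

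1. The convergence is multi-step Q-superlinear, with no further assumption on $h$, $g$, or the multipliers (Theorem 5.1).
2. If the multiplier is unique and lies in $\operatorname{ri}\partial h(c(\bar x))$, then the first trial step is eventually always accepted, and the convergence is Q-superlinear (Theorem 5.2).

Theorem 6.1 treats exact, possibly indefinite, Hessians. In the PLQ case it gives the rate $\exp(-(\lambda+o(1))2^k)$ under second-order sufficiency, uniqueness of the multiplier, and either strict complementarity or strong regularity. To our knowledge, these results are new even for sequential quadratic programming (SQP) with the $\ell_1$ penalty function. The fast phase can be preceded by a delay, which no monotone line search can avoid (Proposition 7.1).

The method is based on the ratio $(f(x^k)-f(\bar x))/\|x^k-\bar x\|^2$. A nearly full step is acceptable whenever this ratio is large, so we make it large and keep it large. After a rejection, we require the decrease in $f$ to be *less than half* of the linear prediction. This is Goldstein's test [9] with both parameters below $1/2$, and it makes the ratio grow geometrically. After an acceptance, the next trial stops slightly short of the full step, which prevents the ratio from collapsing.

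The watchdog and nonmonotone methods [7, 14] rest on a related observation: a full step compares well with an earlier function value. Here the current function value plays that role. Step sizes tending to one from below are familiar from interior-point methods, where they serve a different purpose.

## 2. Notation

Norms are Euclidean, and $K$ denotes a constant that is independent of $k$ and may change from line to line. We use the following facts from [17, 18]. The function $h$ is locally Lipschitz, $\partial h$ is locally bounded, and $h'(z;\cdot)$ is the support function of $\partial h(z)$. The graphs of $\partial h$ and $\partial g$ are closed. The restriction of $g$ to a closed segment in $\operatorname{dom}g$ is continuous.

For $x\in\operatorname{dom}g$, the function $\Delta f(x;\cdot)$ is convex and vanishes at $0$, so $\Delta f(x;td)\le t\Delta f(x;d)$ for $t\in(0,1]$. If $x$ and $x+d$ lie in a given ball, then

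$$|h(c(x+d))-h(c(x)+\nabla c(x)d)|\le\tfrac L2\|d\|^2.\tag{2.1}$$

Here $L>0$ is the product of Lipschitz constants for $\nabla c$ on the ball and for $h$ on a bounded open set containing the arguments.

The set of *multipliers* at $x$ is

$$\Lambda(x):=\{y\in\partial h(c(x))\mid-\nabla c(x)^\top y\in\partial g(x)\},$$

and $x$ is *stationary* if $\Lambda(x)\neq\emptyset$. The optimality conditions for $\mathcal P_k$ are

$$\hat y^k\in\partial h(c(x^k)+\nabla c(x^k)d^k),\qquad\hat v^k\in\partial g(x^k+d^k),\tag{2.2}$$

$$H_kd^k+\nabla c(x^k)^\top\hat y^k+\hat v^k=0.\tag{2.3}$$

By the subgradient inequality, they imply

$$\Delta f(x^k;d^k)\le-(d^k)^\top H_kd^k.\tag{2.4}$$

The facts above also give the following *closedness property*. If (2.2) holds with $x^k\to\bar x$, $d^k\to0$, and $\nabla c(x^k)^\top\hat y^k+\hat v^k\to0$, then $\{\hat y^k\}$ is bounded and its cluster points belong to $\Lambda(\bar x)$.

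## 3. Properties of Superlinear Directions

In this section, $\{x^k\}\subset\operatorname{dom}g\setminus\{\bar x\}$ and $\{d^k\}$ are arbitrary sequences. Write

$$e^k:=x^k-\bar x,\qquad\varepsilon_k:=\|e^k\|,\qquad p^k:=x^k+d^k-\bar x.$$

**Assumptions.**

- **A1:** $x^k\to\bar x$ and $\|p^k\|=o(\varepsilon_k)$.
- **A2:** There are $\hat y^k,\hat v^k$ satisfying (2.2) with $\|\nabla c(x^k)^\top\hat y^k+\hat v^k\|\le K\|d^k\|$.

Assumption A2 holds for solutions of (2.2)–(2.3) when $\{H_k\}$ is bounded, and it allows inexact solutions. Together, A1 and A2 imply $\|d^k\|/\varepsilon_k\to1$ and $\Lambda(\bar x)\ne\emptyset$.

Fix $\bar y\in\Lambda(\bar x)$, and let $L$ correspond to a ball centered at $\bar x$. Set

$$\bar c:=c(\bar x),\qquad J:=\nabla c(\bar x),\qquad C(e):=\tfrac12\nabla^2c(\bar x)[e,e],\qquad C_k:=C(e^k),$$

$$\gamma_k:=f(x^k)-f(\bar x),\qquad\ell_k:=\gamma_k+\Delta f(x^k;d^k),$$

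and define

$$\pi(z):=\max_{y\in\partial h(\bar c)}\langle y-\bar y,z\rangle,\qquad\tilde g(p):=g(\bar x+p)-g(\bar x)+\langle\bar y,Jp\rangle.$$

Both functions are nonnegative, and $\pi$ is sublinear and Lipschitz.

**Lemma 3.1.** *Let A1 and A2 hold. Then:*

*(a) $f(\bar x+e)-f(\bar x)\ge\pi(Je)-\frac L2\|e\|^2$ for all small $e$.*

*(b) $\pi(Jp^k-C_k)+\tilde g(p^k)-\langle\bar y,C_k\rangle+o(\varepsilon_k^2)\le\ell_k\le-\langle\hat y^k,C_k\rangle+o(\varepsilon_k^2)$.*

*(c) $-\Delta f(x^k;d^k)\le2\gamma_k+o(\varepsilon_k^2)$.*

*(d) Uniformly for $t\in[0,1]$,*
$$f(x^k+td^k)-f(\bar x)\le(1-t)\gamma_k+t\ell_k+t^2h'(\bar c;C_k)+o(\varepsilon_k^2).$$

*(e) If $\Lambda(\bar x)=\{\bar y\}$, then $\ell_k+\langle\bar y,C_k\rangle$, $\pi(Jp^k-C_k)$, and $\tilde g(p^k)$ are all $o(\varepsilon_k^2)$.*

*Proof.* Since $d^k=p^k-e^k$, Taylor's theorem gives

$$\begin{aligned}
c(x^k)&=\bar c+Je^k+C_k+o(\varepsilon_k^2),\\
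z^k:=c(x^k)+\nabla c(x^k)d^k&=\bar c+Jp^k-C_k+o(\varepsilon_k^2),\\
c(x^k+td^k)&=c(x^k)+t\nabla c(x^k)d^k+t^2C_k+o(\varepsilon_k^2),
\end{aligned}$$

the last uniformly for $t\in[0,1]$.

(a) For every $y\in\partial h(\bar c)$,

$$f(\bar x+e)-f(\bar x)\ge\langle y,c(\bar x+e)-\bar c\rangle-\langle\bar y,Je\rangle.\tag{3.1}$$

The right side is at least $\langle y-\bar y,Je\rangle-\frac L2\|e\|^2$. Maximize over $y$.

(b) We have $\ell_k=h(z^k)-h(\bar c)+\tilde g(p^k)-\langle\bar y,Jp^k\rangle$. The lower bound follows from $h(z^k)-h(\bar c)\ge\pi(z^k-\bar c)+\langle\bar y,z^k-\bar c\rangle$. For the upper bound, (2.2) gives

$$\ell_k\le\langle\hat y^k,z^k-\bar c\rangle+\langle\hat v^k,p^k\rangle=\langle J^\top\hat y^k+\hat v^k,p^k\rangle-\langle\hat y^k,C_k\rangle+o(\varepsilon_k^2).$$

By A2, $J^\top\hat y^k+\hat v^k=O(\varepsilon_k)$, so the first term on the right is $o(\varepsilon_k^2)$.

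(c) Taking $y=\bar y$ in (3.1) gives $\gamma_k\ge\langle\bar y,C_k\rangle+o(\varepsilon_k^2)$. By (b), $-\ell_k\le\gamma_k+o(\varepsilon_k^2)$. Now use $-\Delta f(x^k;d^k)=\gamma_k-\ell_k$.

(d) Choose $y\in\partial h(c(x^k+td^k))$. Then

$$f(x^k+td^k)\le f(x^k)+\Delta f(x^k;td^k)+t^2\langle y,C_k\rangle+o(\varepsilon_k^2).$$

The distance from $y$ to $\partial h(\bar c)$ tends to zero uniformly in $t$, and $\Delta f(x^k;td^k)\le t(\ell_k-\gamma_k)$.

(e) Here $\hat y^k\to\bar y$, so the claim follows from (b) and the nonnegativity of $\pi$ and $\tilde g$. ∎

The factor $2$ in part (c) determines the range of the line search parameters below.

## 4. Goldstein Bisection for Convex-Composite Minimization

**Definition 4.1.** Let $x\in\operatorname{dom}g$ and $\mu\in(0,1]$. A pair $(d,\delta)$ with $\delta>0$ is a *$\mu$-descent pair* at $x$ if

$$x+d\in\operatorname{dom}g\qquad\text{and}\qquad\Delta f(x;\mu d)\le-\tfrac12\mu\delta.$$

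This property is preserved when $\mu$ is decreased. The basic example is $\delta=-\Delta f(x;d)>0$ with $\mu=1$. The extra freedom is needed only for the indefinite Hessians of Section 6.

Fix parameters

$$0<\sigma_1<\sigma_2<\tfrac12,$$

and for a descent pair put

$$R(t):=\frac{f(x)-f(x+td)}{t\delta},\qquad0<t\le1.$$

**Algorithm 1 (Goldstein Bisection).** The input is $x$, a descent pair $(d,\delta)$, and a trial step $\bar t\in[\frac12,1]$.

1. If $R(\bar t)\ge\sigma_1$, return $\bar t$ and call the search *successful*.
2. Otherwise call the search *unsuccessful*, and set $t_{\rm lo}\leftarrow0$, $t_{\rm hi}\leftarrow\bar t$.
3. Set $t\leftarrow\frac12(t_{\rm lo}+t_{\rm hi})$. If $\sigma_1\le R(t)\le\sigma_2$, return $t$.
4. If $R(t)<\sigma_1$, set $t_{\rm hi}\leftarrow t$. Otherwise set $t_{\rm lo}\leftarrow t$. Go to step 3.

The algorithm does not use $\mu$, so any admissible value of $\mu$ can be used in its analysis.

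**Lemma 4.1.** *Algorithm 1 terminates finitely. If it is unsuccessful, then its output satisfies*

$$t\ge\min\Big\{\mu,\ \frac{(1-2\sigma_2)\delta}{L\|d\|^2}\Big\},\tag{4.1}$$

*where $L$ corresponds to a ball containing $x$ and $x+d$.*

*Proof.* For $t\le\mu$, Definition 4.1 and (2.1) give $R(t)\ge\frac12-Lt\|d\|^2/(2\delta)$. Hence every $t$ with $R(t)\le\sigma_2$ satisfies (4.1). In particular, every value of $t_{\rm hi}$ does.

If the bisection did not stop, $t_{\rm lo}$ and $t_{\rm hi}$ would therefore have a common limit $t^*>0$. Since $R$ is continuous on $(0,1]$, this would give $\sigma_2\le R(t^*)\le\sigma_1$, a contradiction. ∎

The trial steps are defined through the function

$$\omega(s):=s\ln(1/s)\ \text{ for }0<s<1,\qquad\omega(s):=0\ \text{ otherwise}.$$

It satisfies $0\le\omega<\frac12$ and $\omega(\rho^2)\le0.74\rho$ for $\rho\ge0$.

**Algorithm 2 (Global Goldstein).** Start from $x^0\in\operatorname{dom}g$. For $k=0,1,\dots$:

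1. Stop if $x^k$ is stationary. Otherwise choose a $\mu_k$-descent pair $(d^k,\delta_k)$ and a number $\eta_k\in[0,\frac12]$.
2. Set $\rho_k:=\|d^k\|/\|d^{k-1}\|$ if $k\ge1$ and iteration $k-1$ was successful. Otherwise set $\rho_k:=0$.
3. Compute $t_k$ by Algorithm 1 with the trial step
$$\bar t_k:=1-\max\{\eta_k,\ \omega(\rho_k^2)\}.$$
4. Set $x^{k+1}:=x^k+t_kd^k$.

One may take $\eta_k=0$ everywhere except in Section 6. With $u_k:=1-t_k$, the errors satisfy

$$e^{k+1}=u_ke^k+t_kp^k.\tag{4.2}$$

**Theorem 4.1.** *Suppose that $\mathcal L:=\{x\mid f(x)\le f(x^0)\}$ and $\{d^k\}$ are bounded, that A2 holds, and that $\|d^k\|^4\le K\mu_k\delta_k$. Then Algorithm 2 has one of two outcomes:*

*(a) it stops at a stationary point;*

*(b) $d^k\to0$, and every cluster point of $\{x^k\}$ is stationary.*

*Proof.* Suppose that the algorithm does not stop. As $f$ is closed, it is bounded below on the compact set $\mathcal L$. Since $f(x^k)-f(x^{k+1})\ge\sigma_1t_k\delta_k$, we get $t_k\delta_k\to0$. By Lemma 4.1,

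$$t_k\delta_k\ge\min\{\delta_k/2,\ \mu_k\delta_k,\ \delta_k^2/K\}.$$

Hence $\mu_k\delta_k\to0$, and so $d^k\to0$. The closedness property gives stationarity. ∎

**Corollary 4.1.** *Let $\mathcal L$ be bounded and $\alpha I\preceq H_k\preceq MI$ with $\alpha>0$. If $d^k$ solves $\mathcal P_k$ and $\delta_k=-\Delta f(x^k;d^k)$, then the conclusion of Theorem 4.1 holds.*

*Proof.* By (2.4), $\delta_k\ge\alpha\|d^k\|^2$, and we can take $\mu_k=1$. Since $h$ and $g$ have affine minorants, $\delta_k\le K(1+\|d^k\|)$. Thus $\{d^k\}$ is bounded, and the other hypotheses follow. ∎

## 5. Superlinear Convergence

Let Algorithm 2 generate an infinite sequence $x^k\to\bar x$. Strict descent and closedness of $f$ give $\gamma_k>0$, and in particular $x^k\ne\bar x$. We add one assumption.

- **A3:** $\eta_k\to0$, and there are $\alpha>0$ and $\mu\in(0,1]$ such that, for large $k$, $(d^k,\delta_k)$ is a $\mu$-descent pair with
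$$\alpha\|d^k\|^2\le\delta_k\le2\gamma_k+o(\varepsilon_k^2).$$

For $\delta_k=-\Delta f(x^k;d^k)$, the upper bound is automatic by Lemma 3.1(c).

**Theorem 5.1.** *Let A1–A3 hold, and set*

$$\tau:=\min\Big\{\mu,\frac{(1-2\sigma_2)\alpha}{L}\Big\},\qquad N:=1+\Big\lfloor\frac2\tau\max\Big\{0,\ \ln\frac{6L}{(1-2\sigma_1)\alpha}\Big\}\Big\rfloor.$$

*Then:*

*(a) from some index on, at most $N$ consecutive iterations are unsuccessful;*

*(b) $\bar t_k\to1$, and $\varepsilon_{k+1}/\varepsilon_k\to0$ along the successful iterations;*

*(c) $\|x^{k+N+1}-\bar x\|=o(\|x^k-\bar x\|)$.*

*Proof.* Throughout, $k$ is large. Put $G_k:=\gamma_k/\varepsilon_k^2$ and $\sigma:=\sigma_2+\frac12$, so that $2\sigma_2<\sigma<1$. By A3,

$$G_k\ge\alpha/3\qquad\text{and}\qquad\sigma_2\delta_k\le\sigma\gamma_k.\tag{5.1}$$

By (4.2) and A1,

$$\varepsilon_{k+1}\le(1-\sigma t_k)\varepsilon_k.\tag{5.2}$$

Let iteration $k$ be unsuccessful. Then $f(x^k+\bar t_kd^k)-f(\bar x)>\gamma_k-\sigma_1\bar t_k\delta_k$. Combining this with Lemma 3.1(d) and dividing by $\bar t_k\ge\frac12$ gives

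$$\gamma_k-\sigma_1\delta_k\le\ell_k+\bar t_kh'(\bar c;C_k)+o(\varepsilon_k^2).\tag{5.3}$$

The left side is at least $(1-2\sigma_1)\gamma_k-o(\varepsilon_k^2)$. By Lemma 3.1(b), the right side is at most $(L+o(1))\varepsilon_k^2$. Therefore

$$G_k\le\frac{2L}{1-2\sigma_1}\qquad\text{at every late unsuccessful iteration.}\tag{5.4}$$

At such an iteration, $R(t_k)\le\sigma_2$ and (5.1) imply

$$\gamma_{k+1}\ge(1-\sigma t_k)\gamma_k,\tag{5.5}$$

while Lemma 4.1 gives $t_k\ge\tau$. Dividing (5.5) by the square of (5.2), we obtain

$$G_{k+1}\ge\frac{G_k}{1-\sigma t_k}\ge\exp(\tau/2)\,G_k.\tag{5.6}$$

If iterations $k,\dots,k+j$ are all unsuccessful, then (5.1), (5.4), and (5.6) yield $\exp(j\tau/2)\le6L/((1-2\sigma_1)\alpha)$. This proves (a).

Let $r_k:=\varepsilon_{k+1}/\varepsilon_k$ if iteration $k$ is successful, and $r_k:=0$ otherwise. Then $\rho_k=(1+o(1))r_{k-1}$, so

$$1-\bar t_k\le\eta_k+\tfrac34r_{k-1},\qquad r_k\le1-\bar t_k+o(1).$$

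As $r_k\le1$, these inequalities force $r_k\to0$ and $\bar t_k\to1$. This is (b). Part (c) follows from (a), (b), and (5.2). ∎

**Remark 1.** If $\mu=1$ and $\delta_k\ge\gamma_k/2$, then (4.1) gives $t_k\ge(1-2\sigma_2)G_k/(3L)$ at late unsuccessful iterations. By (5.6), each of them reduces $1/G_k$ by at least $(1-2\sigma_2)/(6L)$. In this case $N$ can be replaced by $18L/((1-2\sigma_2)\alpha)$.

To obtain one-step convergence, we must prevent unsuccessful iterations from recurring. The next lemma shows how the shortened trial steps do this.

**Lemma 5.1.** *Let A1–A3 hold, and let $\pi(-Jp^k)=O(\varepsilon_k^2)$. Suppose that, for some $\beta>0$, infinitely many successful iterations $k$ satisfy*

$$\pi(Je^{k+1})\ge\beta\varepsilon_k^2.\tag{5.7}$$

*Then all sufficiently late iterations are successful.*

*Proof.* Let $k-1$ be a late successful iteration satisfying (5.7). By induction, it suffices to show that iteration $k$ is successful and satisfies (5.7).

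By Theorem 5.1(b), the ratio $r:=\varepsilon_k/\varepsilon_{k-1}$ is as small as we wish. Lemma 3.1(a) gives $G_k\ge\beta/r^2-L/2$, so iteration $k$ is successful by (5.4). Hence $u_k\ge\omega(\rho_k^2)\ge r^2\ln(1/r)$. By (4.2) and the sublinearity of $\pi$,

$$\pi(Je^{k+1})\ge u_k\pi(Je^k)-\pi(-Jp^k)\ge\big(\beta\ln(1/r)-K\big)\varepsilon_k^2\ge\beta\varepsilon_k^2.\qquad∎$$

**Theorem 5.2.** *Let A1–A3 hold, and suppose that $\Lambda(\bar x)=\{\bar y\}$ with $\bar y\in\operatorname{ri}\partial h(c(\bar x))$. Then all sufficiently late iterations are successful, $t_k\to1$, and*

$$\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|).$$

*Proof.* By Theorem 5.1(b), only the first assertion needs proof. Define the seminorm $|z|_\pi:=\max\{\pi(z),\pi(-z)\}$. Sublinearity gives $|\pi(z)-\pi(z')|\le|z-z'|_\pi$. The compact convex set $\partial h(\bar c)-\bar y$ contains $0$ in its relative interior, so $|z|_\pi\le K\pi(z)$. Lemma 3.1(e) now gives

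$$|Jp^k-C_k|_\pi=o(\varepsilon_k^2).\tag{5.8}$$

In particular, $\pi(-Jp^k)=O(\varepsilon_k^2)$.

Suppose that infinitely many iterations are unsuccessful. By Theorem 5.1(a), infinitely many unsuccessful iterations $k$ are followed by a successful one. Let $k$ tend to infinity along these indices.

Since $\bar t_k\to1$, inequality (5.3) and Lemma 3.1(e) imply

$$\gamma_k-\sigma_1\delta_k\le\pi(C_k)+o(\varepsilon_k^2).\tag{5.9}$$

By A3 and (5.1), there is consequently a $\beta>0$ with

$$\pi(C_k)\ge2\beta\varepsilon_k^2.\tag{5.10}$$

Moreover, Lemma 3.1(a) and (5.4) give $|Je^k|_\pi=O(\varepsilon_k^2)$.

We claim that $t_k$ stays away from $1$. For $t=1-u\in(0,1]$, Lemma 3.1(a) and (5.8) give

$$\begin{aligned}
f(x^k+td^k)-f(\bar x)&\ge\pi(uJe^k+tJp^k)-\tfrac L2\|ue^k+tp^k\|^2\\
&\ge\pi(C_k)-(Ku+o(1))\varepsilon_k^2,
\end{aligned}$$

uniformly in $t$. Together with (5.9) and $\delta_k\ge\alpha\|d^k\|^2$, this yields

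$$R(1-u)\le\frac{\sigma_1+Ku+o(1)}{1-u}.$$

Thus there is $u_*\in(0,1)$ such that $R<\sigma_2$ on $[1-u_*,1]$ for large $k$. The bisection therefore keeps $t_{\rm lo}<1-u_*$, and its output satisfies $t_k\le1-u_*/2$. This proves the claim.

By the claim and (4.2),

$$\varepsilon_k=O(\varepsilon_{k+1}),\qquad\frac{e^{k+1}}{\varepsilon_{k+1}}-\frac{e^k}{\varepsilon_k}\to0,\qquad|Je^{k+1}|_\pi=O(\varepsilon_{k+1}^2).$$

Since $C$ is quadratic, (5.10) implies $\pi(C_{k+1})\ge(2\beta-o(1))\varepsilon_{k+1}^2$. Iteration $k+1$ is successful, so $u_{k+1}\to0$. Using (4.2) and (5.8) at that iteration, we find

$$\pi(Je^{k+2})=\pi(C_{k+1})+o(\varepsilon_{k+1}^2)\ge\beta\varepsilon_{k+1}^2.$$

By Lemma 5.1, all late iterations are successful, which is a contradiction. ∎

**Corollary 5.1.** *In the setting of Corollary 4.1, let $\eta_k=0$, and suppose that $x^k\to\bar x$ and (1.1) holds. Then the convergence is $(N+1)$-step Q-superlinear. It is Q-superlinear if $\Lambda(\bar x)$ consists of a single point of $\operatorname{ri}\partial h(c(\bar x))$.*

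*Proof.* A2 follows from (2.3), and A3 follows from (2.4) and Lemma 3.1(c). ∎

**Remark 2.** For a nonlinear program, take $g=0$ and

$$h(z)=z_0+\varrho\sum_{i\in\mathcal E}|z_i|+\varrho\sum_{i\in\mathcal I}\max\{z_i,0\}.$$

If $\varrho$ exceeds the absolute values of the constraint multipliers, then the usual SQP direction solves $\mathcal P_k$. The multiplier hypothesis of Theorem 5.2 then follows from linear independence of the active gradients and strict complementarity.

## 6. Newton's Method for Convex-Composite Minimization

We now derive A1–A3 from conditions on the problem. In this section $c$ is $\mathcal C^3$, and $(yc)(x):=\langle y,c(x)\rangle$.

**Algorithm 3 (Global Newton).** Choose any $y^0\in\mathbb R^m$, and run Algorithm 2 with the following choices at a nonstationary $x^k$.

1. Set $H_k:=\nabla^2(y^kc)(x^k)$. If (2.2)–(2.3) is solvable, take a solution with $\|d^k\|$ minimal, and set
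$$\delta_k:=-\Delta f(x^k;d^k)-\tfrac12(d^k)^\top H_kd^k,\qquad\mu_k:=\|d^k\|.$$
2. Keep this solution if $\|d^k\|\le1$, $\delta_k\ge\|d^k\|^3$, and $(d^k,\delta_k)$ is a $\mu_k$-descent pair.
3. If no solution was kept, solve $\mathcal P_k$ with $H_k:=I$, and set $\delta_k:=-\Delta f(x^k;d^k)$ and $\mu_k:=1$.
4. Set $y^{k+1}:=\hat y^k$ and $\eta_k:=\omega(\|d^k\|+\|y^{k+1}-y^k\|)$.

The minimum-norm selection is the customary way to exclude remote solutions of a nonconvex subproblem. The minimum is attained because the set of admissible $d^k$ is closed.

Suppose that $\Lambda(\bar x)=\{\bar y\}$, and put $\bar v:=-J^\top\bar y$ and $\bar H:=\nabla^2(\bar yc)(\bar x)$.

A convex function is PLQ if its domain is a finite union of polyhedra, on each of which the function is quadratic. We use two properties of such functions [18, Propositions 10.21, 12.30, 13.9]. First, the graph of the subdifferential is a finite union of polyhedra. Second, if $g$ is PLQ and $T$ is the tangent cone to $\operatorname{dom}g$ at $\bar x$, then

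$$g(\bar x+w)=g(\bar x)+g'(\bar x;w)+\tfrac12g''(\bar x;w)\qquad\text{for small }w\in T.\tag{6.1}$$

Both derivatives are continuous on $T$ and are positively homogeneous, of degrees one and two. The same holds for a PLQ function $h$ at $\bar c$, with tangent cone $\mathbb R^m$. For $w\in T$ we then put

$$\chi(w):=\tfrac12h''(\bar c;Jw)+\tfrac12g''(\bar x;w),\qquad A(w):=\tfrac12w^\top\bar Hw+\chi(w),$$

$$\pi_g(w):=g'(\bar x;w)+\langle\bar y,Jw\rangle.$$

The function $\pi_g$ is sublinear, $0\le\pi_g\le\tilde g$, and $f'(\bar x;w)=\pi(Jw)+\pi_g(w)$.

We also need the linearized optimality system with perturbation $(a,b)$:

$$y\in\partial h(\bar c+Jp+a),\qquad v\in\partial g(\bar x+p),\qquad\bar Hp+J^\top y+v=b.\tag{6.2}$$

**Assumptions.**

- **B1:** $\bar H$ is positive definite.
- **B2:** $h$ and $g$ are PLQ, and $A(w)>0$ for every nonzero $w\in T$ with $f'(\bar x;w)=0$.
- **B3:** For each small $(a,b)$, all solutions $(p,y,v)$ of (6.2) in a fixed neighborhood of $(0,\bar y,\bar v)$ have the same $p$.

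Assumption B1 places no restriction on $h$ and $g$. Assumption B2 is the second-order sufficient condition for PLQ problems. Assumption B3 follows from B1, and also from strong regularity in the sense of Robinson [16]. It does not require strict complementarity.

Under B2, the next lemma is essentially known [3, 6, 19]. We include the proof because we reuse parts of it.

**Lemma 6.1.** *Let $\Lambda(\bar x)=\{\bar y\}$, and let B1 or B2 hold. Let $(x^k,y^k)\to(\bar x,\bar y)$ be any sequence with $x^k\in\operatorname{dom}g\setminus\{\bar x\}$, and set $H_k=\nabla^2(y^kc)(x^k)$. Then, for large $k$, (2.2)–(2.3) has solutions with $d^k\to0$. Every such sequence of solutions satisfies $\|p^k\|=o(\varepsilon_k)$. Under B2,*

$$\|p^k\|+\|\hat y^k-\bar y\|=O(\varepsilon_k\theta_k),\qquad\theta_k:=\varepsilon_k+\|y^k-\bar y\|.\tag{6.3}$$

*Proof.* The function $q(p):=h(\bar c+Jp)+g(\bar x+p)+\frac12p^\top\bar Hp$ has a strict local minimum at $0$. Under B1, this follows from strong convexity. Under B2, compactness of the unit sphere of $T$ gives $\alpha_0>0$ and $K$ such that

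$$A(w)+K\|w\|f'(\bar x;w)\ge\alpha_0\|w\|^2\qquad(w\in T),\tag{6.4}$$

and $q(p)-q(0)=f'(\bar x;p)+A(p)$ for small $p\in T$.

In the variable $p=x^k+d-\bar x$, the objective of $\mathcal P_k$ differs from $q$ by a constant plus a continuous function that tends to zero uniformly on bounded sets. Its minimizers over a small closed ball about $0$ therefore tend to $0$. For large $k$ they are local minimizers, and so they satisfy (2.2)–(2.3).

Now take any solutions with $d^k\to0$. The closedness property gives $(\hat y^k,\hat v^k)\to(\bar y,\bar v)$. The triple $(p^k,\hat y^k,\hat v^k)$ solves (6.2) with

$$a^k=c(x^k)+\nabla c(x^k)d^k-\bar c-Jp^k,\qquad b^k=(\bar H-H_k)p^k+H_ke^k-(\nabla c(x^k)-J)^\top\hat y^k.$$

By Taylor's theorem,

$$\begin{aligned}
a^k&=-C_k+o(\varepsilon_k^2)+O(\varepsilon_k\|p^k\|),\\
b^k&=\tfrac12\nabla^3(\bar yc)(\bar x)[e^k,e^k]+o(\varepsilon_k^2)\\
&\quad+O\big(\varepsilon_k\|y^k-\bar y\|+\varepsilon_k\|\hat y^k-\bar y\|+\theta_k\|p^k\|\big).
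\end{aligned}\tag{6.5}$$

Monotonicity of $\partial h$ and $\partial g$ gives

$$(p^k)^\top\bar Hp^k\le\langle b^k,p^k\rangle+\langle\hat y^k-\bar y,a^k\rangle=o(\varepsilon_k^2+\|p^k\|^2).$$

This proves the lemma under B1.

Assume B2. Near the origin, the set of vectors $(p,y-\bar y,v-\bar v,a,b)$ satisfying (6.2) coincides with a closed cone $\mathcal K$. Consider a small element of $\mathcal K$ with $(a,b)=0$. Since $\mathcal K$ is a cone, the convex function $s\mapsto h(\bar c+sJp)+g(\bar x+sp)$ has the subgradient $-s\,p^\top\bar Hp$ at every $s\in[0,1]$. Hence $q(sp)=q(0)$ for these $s$, which forces $p=0$. Then $y\in\Lambda(\bar x)$, so the element is zero.

By compactness, it follows that

$$\|(p,y-\bar y,v-\bar v)\|\le K\|(a,b)\|\qquad\text{on }\mathcal K.\tag{6.6}$$

Substituting (6.5) and absorbing the terms containing $p^k$ and $\hat y^k-\bar y$ gives (6.3). ∎

**Theorem 6.1.** *Let $\mathcal L$ be bounded, and suppose that Algorithm 3 does not stop. Then every cluster point of $\{x^k\}$ is stationary. If some cluster point $\bar x$ has a unique multiplier $\bar y$ and satisfies B1 or B2, then the following hold.*

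*(a) $(x^k,y^k)\to(\bar x,\bar y)$, the Newton direction is kept for all large $k$, and the conclusions of Theorem 5.1 hold.*

*(b) If $\bar y\in\operatorname{ri}\partial h(c(\bar x))$, or if B2 and B3 hold, then all late iterations are successful and $x^k\to\bar x$ Q-superlinearly.*

*(c) If B2 holds in the situation of (b), then for some $\lambda>0$,*

$$\|x^k-\bar x\|=\exp\big(-(\lambda+o(1))2^k\big).$$

*In particular, the convergence is R-quadratic and has Q-order two.*

*Proof.* The directions are bounded, by step 2 and the proof of Corollary 4.1. Hence $\{y^k\}$ and $\{H_k\}$ are bounded, and Theorem 4.1 applies.

*Step 1: convergence of the whole sequence.* The point $\bar x$ is an isolated stationary point. Indeed, at other stationary points tending to $\bar x$, the multipliers would tend to $\bar y$, and $d=0$ would solve (2.2)–(2.3). This gives $p=e$, contrary to Lemma 6.1.

Since $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$, its cluster set is connected. Thus $x^k\to\bar x$. The closedness property gives $y^k\to\bar y$, and so $\eta_k\to0$.

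*Step 2: proof of (a).* By Lemma 6.1, the candidates in step 1 of the algorithm exist for large $k$ and satisfy A1 and A2. We verify A3 for them. They then pass the test in step 2, and (a) follows.

Under B1, (2.4) gives $\frac12(d^k)^\top H_kd^k\le\delta_k\le-\Delta f(x^k;d^k)$. By Lemma 3.1(c), A3 holds with $\mu=1$.

Assume B2. Lemma 3.1(e) gives

$$\delta_k=\gamma_k-\ell_k-\tfrac12(d^k)^\top H_kd^k=\gamma_k+o(\varepsilon_k^2).$$

The expansions (6.1) for $h$ and $g$ give

$$\gamma_k=\pi(Je^k+C_k)+\pi_g(e^k)+A(e^k)+o(\varepsilon_k^2).\tag{6.7}$$

Hence $f'(\bar x;e^k)\le\gamma_k+O(\varepsilon_k^2)$ and $\gamma_k\ge A(e^k)+o(\varepsilon_k^2)$. With (6.4), these imply

$$A(e^k)\ge-o(\gamma_k),\qquad\gamma_k\ge(\alpha_0-o(1))\varepsilon_k^2.\tag{6.8}$$

This proves the bounds on $\delta_k$ in A3.

It remains to find $\mu$. By (6.1), for $t\in[0,1]$,

$$\gamma_k+\Delta f(x^k;td^k)=\phi_k(t)+(1-t)^2\chi(e^k)+o(\varepsilon_k^2),$$

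where $\phi_k(t):=h'(\bar c;c(x^k)+t\nabla c(x^k)d^k-\bar c)+g'(\bar x;e^k+td^k)$ is convex. Comparing the values at $t=0,\mu,1$ gives, for fixed $\mu\in(0,1]$,

$$\begin{aligned}
\mu^{-1}\Delta f(x^k;\mu d^k)&\le\Delta f(x^k;d^k)-(1-\mu)\chi(e^k)+o(\varepsilon_k^2)\\
&=-\delta_k-A(e^k)+\mu\chi(e^k)+o(\varepsilon_k^2).
\end{aligned}$$

By (6.8), the right side is at most $-(1-K\mu-o(1))\delta_k$, with $K$ independent of $\mu$. So A3 holds for sufficiently small $\mu$.

*Step 3: the effect of $\eta_k$ under B2.* By (6.3), $\|d^k\|+\|y^{k+1}-y^k\|=(1+o(1))\theta_k$. Since $u_k\ge\eta_k$, we have $\theta_k=o(u_k)$. The left side of (6.3) is therefore $o(u_k\varepsilon_k)$, and (4.2) gives

$$\varepsilon_{k+1}=(1+o(1))u_k\varepsilon_k,\qquad\frac{e^{k+1}}{\varepsilon_{k+1}}-\frac{e^k}{\varepsilon_k}\to0,\qquad\|y^k-\bar y\|=o(\varepsilon_k).\tag{6.9}$$

Returning to (6.3), we obtain $\|p^k\|+\|\hat y^k-\bar y\|=O(\varepsilon_k^2)$.

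*Step 4: proof of (b).* The relative interior case is Theorem 5.2, so assume B2 and B3. By B3, the component $p$ of an element of $\mathcal K$ is a positively homogeneous function of $(a,b)$. By (6.6), the part of its graph over a closed ball is compact, so this function is uniformly continuous on bounded sets. By (6.5) and Step 3, the sequence $(a^k,b^k)/\varepsilon_k^2$ is bounded and its consecutive differences tend to zero. Hence

$$\frac{p^{k+1}}{\varepsilon_{k+1}^2}-\frac{p^k}{\varepsilon_k^2}\to0.\tag{6.10}$$

Suppose that infinitely many iterations are unsuccessful. As before, let $k\to\infty$ along unsuccessful iterations that are followed by a successful one, and write $t=t_k$ and $u=u_k$. Choose $\xi^k\in\partial h(\bar c)-\bar y$ with

$$\langle\xi^k,Je^{k+1}+C_{k+1}\rangle=\pi(Je^{k+1}+C_{k+1})\ge0.$$

Then $\langle\xi^k,Je^{k+1}\rangle\ge-L\varepsilon_{k+1}^2$.

By (4.2) and Lemma 3.1(e), the following relations hold up to $o(\varepsilon_k^2)$:

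$$C_{k+1}=u^2C_k,\qquad A(e^{k+1})=u^2A(e^k),\qquad\pi_g(e^{k+1})\le u\pi_g(e^k).$$

Apply (6.7) at $k+1$ and at $k$, and use $\pi(Je^k+C_k)\ge\langle\xi^k,Je^k+C_k\rangle$. This gives

$$\begin{aligned}
\gamma_{k+1}-u\gamma_k&\le t\langle\xi^k,Jp^k\rangle-ut\langle\xi^k,C_k\rangle-utA(e^k)+o(\varepsilon_k^2)\\
&\le t^2\langle\xi^k,Jp^k\rangle+o(\varepsilon_k^2).
\end{aligned}$$

The second inequality uses $\langle\xi^k,Jp^k-C_k\rangle\le o(\varepsilon_k^2)$, from Lemma 3.1(e), and $A(e^k)\ge-o(\varepsilon_k^2)$, from (6.8) and (5.4).

By (5.5) and (5.1), the left side is at least $(1-\sigma)\tau\alpha\varepsilon_k^2/3$. So $\langle\xi^k,Jp^k\rangle\ge2\beta\varepsilon_k^2$ for some $\beta>0$. Since $u_{k+1}\to0$, (6.10) now gives

$$\pi(Je^{k+2})\ge u_{k+1}\langle\xi^k,Je^{k+1}\rangle+t_{k+1}\langle\xi^k,Jp^{k+1}\rangle\ge\beta\varepsilon_{k+1}^2.$$

As $p^k=O(\varepsilon_k^2)$ along the whole sequence, Lemma 5.1 applies and yields a contradiction. Part (b) follows from Theorem 5.1(b).

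*Step 5: proof of (c).* For large $k$ we have $u_k=\max\{\eta_k,\omega(\rho_k^2)\}$. By Step 3, $\rho_k=(1+o(1))u_{k-1}$ and $\theta_k=(1+o(1))u_{k-1}\varepsilon_{k-1}=o(u_{k-1}^2)$. Therefore

$$u_k=(2+o(1))\,u_{k-1}^2\ln(1/u_{k-1}).$$

The numbers $\lambda_k:=\ln(1/u_k)$ tend to infinity and satisfy $\lambda_k=2\lambda_{k-1}+O(\ln\lambda_{k-1})$. They grow geometrically, so $\sum_k(\ln\lambda_k)/\lambda_k$ converges, and $2^{-k}\lambda_k$ has a limit $\lambda\in(0,\infty)$. Taking logarithms in the first relation of (6.9) and summing gives $2^{-k}\ln(1/\varepsilon_k)\to\lambda$. ∎

## 7. Limitations of Monotone Line Searches

For $\kappa>0$, consider

$$h(z)=z_1+\max\{\kappa z_2,-z_2\},\qquad c(x)=(x_1^2,\ x_2+x_1^2),\qquad g=0.$$

The minimizer $\bar x=0$ has the unique multiplier $\bar y=(1,0)\in\operatorname{ri}\partial h(0)$, and B2 holds. Write $s:=x_2+x_1^2$. With $H=\operatorname{diag}(2,0)$, the system (2.2)–(2.3) has a unique solution, and its multiplier is $\bar y$. Thus this $H$ is the exact Lagrangian Hessian at every iteration. Along the Newton direction,

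$$x_1(t)=(1-t)x_1,\qquad s(t)=(1-t)s+t^2x_1^2,\tag{7.1}$$

and $\Delta f(x;d)=-2x_1^2-\max\{\kappa s,-s\}$.

**Proposition 7.1.** *Use these Newton directions from a starting point with $x_1^0\ne0$.*

*(a) Let $\kappa\ge2$ and $s^0=-(x_1^0)^2$. Backtracking with factor $\frac12$ [5, Algorithm 1] and weak Wolfe bisection with $\mu\ge\frac14$ [5, Algorithm 2] both give $x_1^k=2^{-k}x_1^0$.*

*(b) Let $\kappa=\frac25$ and $s^0=0$. Exact line search over $t\ge0$ gives $x_1^{k+2}=-x_1^k/14$.*

*(c) Let $\kappa\ge4$ and $s^0=0$. Any positive step sizes with $f(x^{k+1})\le f(x^k)$ give $|x_1^k|>|x_1^0|/2$ for all $k\le\kappa/10$.*

*Proof.* (a) If $s=-x_1^2$, then $f(x)=2x_1^2$ and $\Delta f(x;d)=-3x_1^2$. The unit step has value $\kappa x_1^2\ge f(x)$ and is rejected. The step $t=\frac12$ has value $f(x)+\frac12\Delta f(x;d)$, so it gives sufficient decrease. It also satisfies the curvature condition of [5], because

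$$\Delta f(x+\tfrac12d;\mu d)=\big(\kappa(2\mu-\tfrac14)-\mu-\tfrac14\big)x_1^2\ge0.$$

By (7.1), this step preserves the relation $s=-x_1^2$.

(b) If $s=0$, the exact step is $t=\frac57$, which leads to $s=\frac{25}4x_1^2$. From there, $s(t)=(t-\frac54)(t-5)x_1^2$. The objective decreases on $[0,\frac54]$ to the value $x_1^2/16$, and it exceeds this value for $t>\frac54$. The next step is therefore $t=\frac54$, which restores $s=0$.

(c) As long as $s\ge0$ and $|x_1|\ge|x_1^0|/2$, monotonicity gives $x_1^2+\kappa s\le(x_1^0)^2\le4x_1^2$. By (7.1), a step that does not increase $f$ satisfies

$$(1+\kappa)t\,x_1^2\le2x_1^2+\kappa s\le5x_1^2.$$

Thus $t\le5/(1+\kappa)\le1$, and $s$ remains nonnegative. By induction, $|x_1^k|\ge(1-5k/(1+\kappa))|x_1^0|$ for $k\le\kappa/10$. ∎

The starting points in Proposition 7.1 can be arbitrarily close to $\bar x$. For large $\kappa$ the example has $L/\alpha=O(\kappa)$, so a delay of the order given in Remark 1 is unavoidable for a monotone search along the Newton direction.

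Whether a step-size rule can achieve one-step Q-superlinear convergence under A1–A3 alone is not settled here.
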